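# Two-Parent Bayesian Networks are NP-Hard to Approximate, Even by Unrestricted Networks

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Score-based learning of a Bayesian network is a search for the structure of least cost, where the cost is the negative logarithm of the score. The search is polynomial with one parent per node, and Chickering (1996) proved it NP-complete with two. We show that two parents already make approximation nearly as hard as it can be. For every $0<\varepsilon<1/2$, given $n$ cases over $n$ binary variables, it is NP-hard to tell whether some structure with at most two parents per node has cost at most $n^{1+\varepsilon}$, or every structure, with any number of parents, has cost at least $n^{2-\varepsilon}$. This holds for the BDe metric with uninformative priors, and for K2, BIC and AIC. Under the Exponential Time Hypothesis, we also exclude an approximation factor of the form $n/2^{O(\sqrt{\log n\log\log n})}$. The structure with no edges achieves the factor $n+O(\log n)$.

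## 1 Introduction

The problem of finding the best Bayesian network for a database is intractable, so learning algorithms usually settle for a network that is merely good. We ask how good a network an efficient algorithm can guarantee.

Let $D$ be a database of $m$ complete cases over binary variables $U=\{x_1,\dots,x_n\}$. Let $B_S$ be a network structure, that is, a directed acyclic graph on $U$, in which $x_i$ has parents $\Pi_i$. Write $N_{ijk}$ for the number of cases in which $\Pi_i$ takes its $j$th instance and $x_i=k$, and put $N_{ij}=N_{ij0}+N_{ij1}$. If the prior network is uniform and every structure has relative prior probability one, the BDe metric of Heckerman et al. (1995) is

$$\prod_{i=1}^n\prod_{j}\frac{\Gamma(\alpha_i)}{\Gamma(\alpha_i+N_{ij})}\prod_{k=0}^1\frac{\Gamma(\alpha_i/2+N_{ijk})}{\Gamma(\alpha_i/2)},\qquad \alpha_i=\frac{N'}{2^{|\Pi_i|}},\tag{1}$$

where $N'$ is the equivalent sample size. This special case, called BDeu, goes back to Buntine (1991). Taking $\alpha_i=2$ instead gives the K2 metric of Cooper and Herskovits (1992).

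The *cost* of a structure is minus the logarithm of its score. All logarithms are to base two. A *two-parent structure* is one in which every node has at most two parents.

Chickering (1996) studies K-LEARN, which asks whether some structure with at most $K$ parents per node reaches a given score. He proves it NP-complete for every $K\ge2$ under the BDe metric with prior equivalence, following related work of Höffgen (1993). His reduction uses a single case and encodes the hard instance in the prior network. For $K>2$, it assigns prior probability zero to all but the two-parent structures. Chickering et al. (2004) prove hardness in the large-sample limit for $K\ge3$, and Bhattacharyya et al. (2025) extend large-sample hardness to a promise problem. For $K=1$, the search is polynomial (Heckerman et al., 1995).

Less is known about approximation. Dasgupta (1999) shows that the negative log-likelihood of the best two-parent polytree is NP-hard to approximate within some constant. Harviainen et al. (2026) obtain a hardness factor of $n^{1-\varepsilon}$ for a different objective: maximizing a sum of arbitrary nonnegative local scores, with parent sets of unbounded size. For fixed $K$, that objective can be approximated within a factor $K$ (Ziegler, 2008). Without a bound on the number of parents, it is hard even to choose the parents of one node (Koivisto, 2006). For fixed $K$, that choice is easy, and only acyclicity can cause difficulty. We know of no published result that excludes a polynomial approximation factor for the cost at any fixed $K$.

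We consider the following promise problem, for a fixed metric and a fixed $0<\varepsilon<1/2$.

**GAP-LEARN**
INSTANCE: A database of $n$ cases over $n$ binary variables for which either (a) some two-parent structure has cost at most $n^{1+\varepsilon}$, or (b) every structure has cost at least $n^{2-\varepsilon}$.
QUESTION: Does (a) hold?

We prove that GAP-LEARN is NP-hard. It follows that, unless P = NP, no polynomial-time algorithm comes within a factor $n^{1-\varepsilon}$ of the best two-parent cost, even if it may use any number of parents. Nor can it come within a factor $2^{n^{2-\varepsilon}}$ of the best two-parent posterior probability. The exponents $1$ and $2$ are both optimal. Chickering's hardness theorem follows for all $K\ge2$ from the same instances, with no information placed in the priors.

## 2 GAP-LEARN is NP-Hard

The proof uses only a few properties of the metric. Let $H$ denote entropy under the empirical distribution of $D$. We call a metric *standard* if its cost is a sum of local costs $\ell(x_i,\Pi_i)$, the cost can be evaluated to within one in polynomial time, and there is a constant $\lambda$ such that the following hold whenever $m\ge4$:

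- **(P1)** $\ell(x,\Pi)\ge mH(x\mid\Pi)$.
- **(P2)** $\ell(x,\Pi)$ is at least the number of distinct instances of $\Pi$ that occur in $D$. This number is one if $\Pi$ is empty.
- **(P3)** If $|\Pi|\le2$, then $\ell(x,\Pi)\le mH(x\mid\Pi)+\lambda\log m$.

**Lemma 1** *BDeu with any fixed rational $N'>0$ is standard, as are K2, BIC and AIC.*

Fix a standard metric. Section 2.1 turns a 3SAT formula into a database. Section 2.2 bounds the costs for satisfiable and unsatisfiable formulas and derives the main results. All lemmas are proved in Section 2.3.

### 2.1 Reduction from 3SAT to GAP-LEARN

Let $\varphi$ be a 3CNF formula on $\nu$ variables, with no repeated clauses. By adding unused variables, we assume that $\nu$ is a power of four and exceeds a sufficiently large constant. The reduction has one integer parameter $t$. We require

$$4\le t\le\frac{\nu}{2\log\nu},\qquad\text{and we put}\quad M=\nu^t.$$

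The reduction passes through a *rule system*. This is a finite set $E$ of *elements* together with a set of *rules* $e\to v$. The set $e\subseteq E$ contains one or two *premises*, and $v\in E\setminus e$ is the *conclusion*. The *size* of the system is the number of elements plus the number of rules.

A set of elements is *closed* if it contains the conclusion of every rule whose premises it contains. The *closure* of a set is its least closed superset. A *key* is a set whose closure is $E$.

**Lemma 2** *There is an absolute integer constant $c\ge2$ such that, in time $M^{O(t)}$, we can construct a rule system of size at most $M^{t+c}$ with the following properties. If $\varphi$ is satisfiable, some key has at most $M^c$ elements. If $\varphi$ is unsatisfiable, every key has at least $M^{t-2}$ elements.*

A rule has a direction, whereas statistical dependence does not. We must therefore build a database in which the premises of a rule help to predict its conclusion, but the conclusion does not help to predict the premises. This must remain true for parent sets of every size.

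Take the system of Lemma 2 and define

$$\Delta=t+c,\qquad n=m=M^{\Delta+2},\qquad 2^L=\frac{n}{4M^4},\qquad g=M^{c+9}.\tag{2}$$

Then $n$ is a power of four and $L$ is a positive integer. For large $\nu$ we have $\Delta+2\le\nu$, and hence $L\le\log n\le\nu^2/2$. Because $M\ge\nu^4$, it follows that

$$(3L+2)\Delta<M\qquad\text{and}\qquad\lambda\log n\le M.\tag{3}$$

Identify the set of *indices* $I=\{0,\dots,M^2-1\}$ with $\mathbb F_M\times\mathbb F_M$. Assign to the elements distinct polynomials over $\mathbb F_M$ of degree less than $\Delta$. This is possible because $|E|\le M^\Delta$. The *block* $T_v\subseteq I$ is the graph of the polynomial assigned to $v$. Each block has $M$ indices, and two distinct blocks share fewer than $\Delta$. This is the design of Nisan and Wigderson (1994). We regard subsets of $I$ as vectors over $\mathbb F_2$, so that addition is symmetric difference.

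Each variable $x$ has a *support* $J(x)\subseteq I$, which determines its values, and an *anchor*, a subset of $E$ used only in the analysis. Table 1 lists the variables. The first three rows account for at most $M^2+(M+1)M^\Delta\le n$ variables.

TABLE 1. The variables in $U$.

| Variable | Support | Anchor |
|---|---|---|
| $z_i$, for each index $i$ | $\{i\}$ | $\emptyset$ |
| $x_v$, for each element $v$ | $T_v$ | $\{v\}$ |
| $y_{\rho,j}$, for each rule $\rho=(e\to v)$ and $0\le j\le M$ | $\sum_{u\in e}T_u+\{\text{first }j\text{ indices of }T_v\}$ | $e$ |
| padding, to bring the total to $n$ | $\emptyset$ | $\emptyset$ |

We call $y_{\rho,0},\dots,y_{\rho,M}$ the *chain* of $\rho$. The supports of its two ends sum to the block of the conclusion. Every support along the chain, however, carries the blocks of the premises. This is what gives the rule its direction.

The cases come from the small-bias construction of Alon et al. (1992). Let $F$ be the field with $\sqrt n$ elements, and let $\mathrm{Tr}:F\to\mathbb F_2$ be its trace. The database has one case for each $(\xi,\eta)\in F^2$, and in that case

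$$x=\mathrm{Tr}\Big(\eta\sum_{i\in J(x)}\xi^i\Big),\qquad\text{with }0^0=1.\tag{4}$$

Every linear relation among supports therefore holds, modulo two, among the values of the variables in each case. The whole construction takes time polynomial in $n$.

Two more lemmas describe the database. The first says that a low local cost can arise only from a short linear relation. The second says that short relations cannot lead out of a closed set.

**Lemma 3** *Let $\Pi$ be a parent set of any size. If $\ell(x,\Pi)<2^{L-1}$, then $J(x)$ is the sum of the supports of fewer than $L$ members of $\Pi$.*

**Lemma 4** *Let $Z\subseteq E$ be closed. If $J(x)$ is the sum of the supports of fewer than $L$ variables whose anchors are contained in $Z$, then the anchor of $x$ is contained in $Z$.*

### 2.2 Proof of NP-Hardness

We treat satisfiable and unsatisfiable formulas in turn.

**Theorem 5** *If $\varphi$ is satisfiable, some two-parent structure has cost at most $ng$.*

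**Proof:** Let $X$ be a key with $|X|\le M^c$. Order the elements, beginning with $X$, so that each $v\notin X$ is the conclusion of a rule $\rho(v)$ whose premises precede $v$. Choose parents as follows.

- The variables $z_i$, the variables $x_v$ with $v\in X$, and the padding variables have no parents.
- For each rule $\rho=(e\to v)$, the parents of $y_{\rho,0}$ are the variables $x_u$ with $u\in e$.
- For $j\ge1$, the parents of $y_{\rho,j}$ are $y_{\rho,j-1}$ and $z_i$, where $i$ is the $j$th index of $T_v$.
- For $v\notin X$, the parents of $x_v$ are $y_{\rho(v),0}$ and $y_{\rho(v),M}$.

To see that the graph is acyclic, list the $z_i$ first and then the $x_v$ in the chosen order, inserting each chain just after the last of its premises. Every edge points forward in this list.

Each variable that has parents equals their sum modulo two, and each padding variable is constant. So at most $M^2+M^c$ variables have nonzero conditional entropy, and that entropy is at most one. By (P3) and Equation 3, the cost is at most

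$$n(M^2+M^c)+\lambda n\log n\le n(M^2+M^c+M)\le ng.\qquad\square$$

**Theorem 6** *If $\varphi$ is unsatisfiable, every structure has cost at least $n^2/g$.*

**Proof:** Fix any structure, and call a variable *expensive* if its local cost is at least $2^{L-1}$. Let $X$ be the union of the anchors of the expensive variables, and let $Z$ be the closure of $X$.

We claim that every anchor is contained in $Z$. We use induction along a topological order of the structure. For an expensive variable, the claim holds by the definition of $X$. For any other variable, Lemma 3 expresses its support as the sum of the supports of fewer than $L$ parents. Their anchors lie in $Z$ by induction, so Lemma 4 gives the claim.

Applying the claim to the variables $x_v$ shows that $Z=E$. Thus $X$ is a key, and $|X|\ge M^{t-2}$ by Lemma 2. An anchor has at most two elements, so at least $M^{t-2}/2$ variables are expensive. Local costs are nonnegative, so the total cost is at least

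$$\frac{M^{t-2}}{2}\cdot\frac{n}{8M^4}\ge nM^{t-7}=\frac{n^2}{g}.\qquad\square$$

We now state the main result. Let $\mathrm{OPT}_2$ denote the least cost of a two-parent structure. A *learner* is a deterministic polynomial-time algorithm that takes $n$ cases over $n$ binary variables and returns a structure, with no restriction on parents.

**Theorem 7** *For every standard metric and every $0<\varepsilon<1/2$, GAP-LEARN is NP-hard. Unless P = NP, no learner always achieves cost at most $n^{1-\varepsilon}\,\mathrm{OPT}_2$, and no learner always achieves cost at most $\mathrm{OPT}_2+n^{2-\varepsilon}$.*

**Proof:** By Equation 2, $g=n^{(c+9)/(t+c+2)}$. Choose a constant $t\ge4$ for which $g\le n^\varepsilon$, and pad $\varphi$ until $t\le\nu/(2\log\nu)$. Then $n$ is polynomial in $\nu$, and Theorems 5 and 6 prove the first statement.

For the other statements, use the instances for $\varepsilon/3$. If $\varphi$ is satisfiable and $n$ is large, either kind of learner returns a structure of cost at most $n^{2-\varepsilon/3}/2$. If $\varphi$ is unsatisfiable, every structure costs at least $n^{2-\varepsilon/3}$. Evaluating the returned structure therefore decides satisfiability. $\square$

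Allowing more parents can only lower the optimal cost. Theorem 7 therefore applies to K-LEARN for every $K\ge2$, and also to search with no bound on parents. For BDeu, the additive statement concerns a ratio of posterior probabilities, so it does not depend on how the score is normalized.

We obtain a larger factor by letting $t$ grow. The Exponential Time Hypothesis (Impagliazzo and Paturi, 2001) implies that 3SAT on $\nu$ variables cannot be decided in time $2^{o(\nu)}$.

**Theorem 8** *There is a constant $b$ such that, under the Exponential Time Hypothesis, no learner achieves cost at most*

$$\frac{n}{2^{\,b\sqrt{\log n\log\log n}}}\cdot\mathrm{OPT}_2$$

*on all sufficiently large databases.*

**Proof:** Take $t=\lfloor\nu^{1/3}\rfloor$. Then $\log n=\Theta(t^2\log\nu)=o(\nu)$ and $\log\log n=\Theta(\log\nu)$. Hence

$$\log g=(c+9)\,t\log\nu=\Theta\big(\sqrt{\log n\log\log n}\big).$$

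For large enough $b$, the stated factor is at most $n/(2g^2)$. By Theorem 5, the learner then achieves cost at most $n^2/(2g)$ whenever $\varphi$ is satisfiable. By Theorem 6, this decides satisfiability, in time $n^{O(1)}=2^{o(\nu)}$. Padding a large formula increases its number of variables by a factor of at most four, so the hypothesis is contradicted. $\square$

A learner that ignores the data nearly matches these bounds.

**Theorem 9** *On $n\ge4$ cases over $n$ binary variables, the structure with no edges costs at most $n+\lambda\log n$ times as much as any other structure. Its cost is also at most $n^2+\lambda n\log n$.*

**Proof:** By (P3), its cost is at most $n\sum_iH(x_i)+\lambda n\log n$, which gives the second statement. Now take any structure, of cost $C$. By (P1) and the chain rule, $C\ge nH(U)\ge nH(x_i)$ for every $i$. By (P2), $C\ge n$. The first statement follows. $\square$

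Our reduction has two further consequences.

First, Theorems 7 and 8 hold for the unpenalized negative log-likelihood if structures are limited to a fixed number $K\ge2$ of parents. This cost satisfies (P1) and (P3), and the proof of Lemma 3 uses (P2) only for parent sets of size at least $L$.

Second, the structure in Theorem 5 can be given at most three neighbors per node. Each rule has at most $2M+4$ edges that it might contribute to that structure. For each such edge, replace one padding variable by a duplicate of the edge's tail, with the same support and anchor. There is room because $M^2+(3M+5)M^\Delta\le n$. Join each variable to its duplicates by a directed path, and let each edge that is used leave from its own duplicate. The proofs of both cost bounds are unchanged.

### 2.3 Proof of Lemmas

We begin with the lemmas about the metric and the database, and finish with the rule system.

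**Proof of Lemma 1:** The local costs of BIC and AIC are $mH(x\mid\Pi)$ plus, respectively, $2^{|\Pi|-1}\log m$ and $2^{|\Pi|}\log e$. The required properties are immediate.

For BDeu and K2, the factor of Equation 1 belonging to $x_i$ is an average of the conditional likelihood over a prior. It is at most the maximum likelihood $2^{-mH(x_i\mid\Pi_i)}$, which proves (P1).

The same factor is a product of $m$ rational predictive probabilities, one per case, so it is computable in polynomial time. The predictive probability is $1/2$ whenever an instance of $\Pi_i$ occurs for the first time. This proves (P2).

For fixed $a>0$, the quantity

$$\frac{\Gamma(a+N)}{\Gamma(a)\,N!}=\prod_{l=1}^N\Big(1+\frac{a-1}{l}\Big)$$

lies between $(N+1)^{-O(1)}$ and $(N+1)^{O(1)}$. When $|\Pi_i|\le2$, the parameter $\alpha_i$ takes one of at most three fixed values. The factor for instance $j$ is therefore at least $m^{-O(1)}\binom{N_{ij}}{N_{ij0}}^{-1}$. The binomial coefficient is at most $2^{N_{ij}H(x_i\mid\Pi_i=j)}$. Multiplying over the at most four instances that occur proves (P3). $\square$

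**Proof of Lemma 3:** For $J\subseteq I$, define a function on cases by

$$\chi_J(\xi,\eta)=(-1)^{\mathrm{Tr}(\eta\sum_{i\in J}\xi^i)}.$$

Then $\chi_J\chi_{J'}=\chi_{J+J'}$. Averaging first over $\eta$ shows that the mean $\mathbb E\chi_J$ over the database is the fraction of $\xi\in F$ with $\sum_{i\in J}\xi^i=0$. For nonempty $J$, this polynomial is nonzero and has degree less than $M^2$. Hence

$$0\le\mathbb E\chi_J\le\frac{M^2}{\sqrt n}=\frac12\,2^{-L/2}\qquad(J\ne\emptyset).\tag{5}$$

Let $V$ be the span of the supports of the members of $\Pi$, and let $d$ be its dimension.

Suppose that $d\ge L$. For two cases $C$ and $C'$, the expression $2^{-d}\sum_{J\in V}\chi_J(C)\chi_J(C')$ equals one if they agree on $\Pi$, and zero otherwise. Two independent uniformly chosen cases therefore agree on $\Pi$ with probability

$$2^{-d}\sum_{J\in V}(\mathbb E\chi_J)^2\le2^{-d}+2^{-L-2}\le2^{1-L}.$$

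By the Cauchy–Schwarz inequality, at least $2^{L-1}$ instances of $\Pi$ occur. By (P2), this contradicts the hypothesis. Thus $d<L$.

Suppose next that $J(x)\notin V$. Choose $d$ members of $\Pi$ whose supports form a basis of $V$. Their values determine the instance of $\Pi$. Let $f:\{0,1\}^d\to\{-1,1\}$ give the most frequent value of $(-1)^x$ for each setting of these variables, with arbitrary values on settings that do not occur.

The Fourier expansion of $f$ on $\{0,1\}^d$ expresses it, as a function on cases, in the form $\sum_{J\in V}\hat f(J)\chi_J$, where $\sum_J\hat f(J)^2=1$. In particular, $\sum_J|\hat f(J)|\le2^{d/2}$. Each set $J+J(x)$ with $J\in V$ is nonempty, so Equation 5 gives

$$\mathbb E\big[f\cdot\chi_{J(x)}\big]\le2^{d/2}\cdot\tfrac12\,2^{-L/2}\le\tfrac12.$$

The best prediction of $x$ from $\Pi$ is thus wrong in at least a quarter of the cases. A bit that equals one with probability $p$ has entropy at least $2\min(p,1-p)$, so $H(x\mid\Pi)\ge1/2$. By (P1), $\ell(x,\Pi)\ge n/2\ge2^{L-1}$, again a contradiction.

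Hence $J(x)\in V$, and $J(x)$ is a sum of at most $d<L$ members of the chosen basis. $\square$

**Proof of Lemma 4:** Suppose that the anchor of $x$ contains an element $a\notin Z$. By Table 1, $J(x)$ is the sum of $T_a$ and subsets of at most two other blocks. It therefore contains at least $M-2\Delta$ indices of $T_a$.

Now consider a variable whose anchor lies in $Z$. Its support either has at most one index or is contained in the union of at most three blocks of elements of $Z$. For a chain variable, this uses the fact that $Z$ is closed. In either case, the support contains at most $3\Delta$ indices of $T_a$.

A sum of fewer than $L$ such supports contains at most $3L\Delta$ indices of $T_a$. Thus $M-2\Delta\le3L\Delta$, contrary to Equation 3. $\square$

It remains to prove Lemma 2. Finding a smallest key is a classical NP-hard problem (Lucchesi and Osborn, 1978), closely related to finding a smallest set accepted by a monotone circuit. For the circuit problem, Dinur and Safra (2004) prove a subpolynomial hardness factor, and Charikar et al. (2016) obtain polynomial factors under an average-case conjecture. Neither result suffices here, so we prove the gap that we need.

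We borrow three ideas: the use of dispersers to create a large gap (Umans, 1999), a conjunction over hash functions inside a monotone circuit (Marx, 2013), and fingerprints modulo a prime (Karp and Rabin, 1987). We also use the following theorem, which is the extractor construction of Guruswami et al. (2009) with error $1/4$ and output length equal to half the min-entropy.

**Theorem 10** (Guruswami, Umans and Vadhan) *There is a constant $c_1$ such that, for all integers $\nu\ge2\mu\ge2$, there are a set $\Sigma=\{0,1\}^s$ with $|\Sigma|\le\nu^{c_1}$ and a function*

$$\mathrm{Ext}:\{0,1\}^\nu\times\Sigma\to\{0,1\}^\mu,$$

*computable uniformly in polynomial time, with the following property. If $u$ is uniform on a set of at least $2^{2\mu}$ strings and $\sigma$ is independent and uniform on $\Sigma$, then $\mathrm{Ext}(u,\sigma)$ is within total variation distance $1/4$ of uniform.*

A *monotone circuit* consists of inputs and two-input AND and OR gates. It *accepts* a set $S$ of inputs if it outputs one when exactly those inputs equal one. We write $[M]=\{1,\dots,M\}$.

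**Theorem 11** *In time $M^{O(1)}$, with an absolute constant in the exponent, we can construct a monotone circuit with inputs $[M]$ and the following properties. If $\varphi$ is satisfiable, it accepts a set of at most $\nu^{c_1+1}$ inputs. Otherwise, it accepts no set of at most $M/2$ inputs.*

**Proof:** Apply Theorem 10 with $\mu=\log M$, and identify $\{0,1\}^\mu$ with $[M]$. For a nonempty bit string $u$ of length $j\le\nu$, put

$$W(u)=\{\mathrm{Ext}(u0^{\nu-j},\sigma):\sigma\in\Sigma\}.$$

Given $S\subseteq[M]$, call a string *viable* if $W(u')\subseteq S$ for each of its nonempty prefixes $u'$, including the string itself. The empty string is viable. If $|S|\le M/2$, fewer than $M^2$ strings of any given length are viable. Otherwise the extractor, applied to the padded strings, would always land in $S$, contrary to Theorem 10. The circuit will enumerate the viable strings in a hash table.

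Encode a string $u$ of length $j$ by the set $\mathrm{lit}(u)=\{(i,u_i):1\le i\le j\}$. By De Morgan's laws, any Boolean circuit $G$ on $j$ bits yields a monotone circuit $G^+$ of proportional size such that $G^+(\mathrm{lit}(u))=G(u)$. Let $G_{j,\sigma,y}$ be a circuit of size polynomial in $\nu$ that tests whether $\mathrm{Ext}(u0^{\nu-j},\sigma)=y$. For the moment, we allow the constants zero and one.

For each of the first $2\nu^2M^4$ primes $p$, build a table with a cell $(j,a)$ for every $0\le j\le\nu$ and every residue $a$ modulo $p$. A cell has one wire saying whether it is *live*, and $2j$ wires representing a set $R(j,a)\subseteq[j]\times\{0,1\}$. At level zero, all sets are empty and only $(0,0)$ is live. For $j\ge1$ and input set $S$:

- $R(j,a)$ is the union of the sets $R(j-1,a')\cup\{(j,\beta)\}$ over all live cells $(j-1,a')$ and bits $\beta$ with $2a'+\beta\equiv a\pmod p$.
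- The cell $(j,a)$ is live exactly when $R(j,a)$ is nonempty and, for every $\sigma\in\Sigma$, some $y\in S$ satisfies $G^+_{j,\sigma,y}(R(j,a))=1$.

A table accepts if some live cell $(\nu,a)$ satisfies $\varphi^+(R(\nu,a))=1$. The circuit accepts if all tables accept. Every operation is monotone. Since $\nu\le M$ and the primes are polynomially bounded, the construction takes time $M^{O(1)}$. Below, the *residue* of a string is that of the integer it represents in binary.

Suppose that $u^*$ satisfies $\varphi$. Let $S$ be the union of $W(u)$ over the nonempty prefixes $u$ of $u^*$, so that $|S|\le\nu^{c_1+1}$. Fix a table. By induction on $j$ and monotonicity, if the prefix $u$ of length $j$ has residue $a$, then $(j,a)$ is live and $R(j,a)\supseteq\mathrm{lit}(u)$. Hence every table accepts.

Suppose instead that $\varphi$ is unsatisfiable and $|S|\le M/2$. Call a one-bit extension of a viable string a *candidate*. There are fewer than $2M^2$ candidates of each length from $1$ to $\nu$, and so fewer than $2\nu M^4$ pairs of distinct candidates of equal length. The difference of such a pair is a nonzero integer of absolute value less than $2^\nu$, and has fewer than $\nu$ prime divisors. One of our primes therefore gives distinct residues to the candidates of each length.

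In the table for this prime, we claim that $(j,a)$ is live exactly when $a$ is the residue of a viable string $u$ of length $j$, and that then $R(j,a)=\mathrm{lit}(u)$. This holds for $j=0$. If it holds for $j-1$, the terms in the union defining $R(j,a)$ are the sets $\mathrm{lit}(u)$ for the candidates $u$ of length $j$ and residue $a$. There is at most one such candidate. If there is none, the cell is not live. If there is one, the cell is live exactly when $W(u)\subseteq S$, that is, when $u$ is viable. This proves the claim.

Every live cell at level $\nu$ thus holds the encoding of a single assignment. That assignment falsifies $\varphi$, so the table rejects.

Finally, replace the constant one by the OR of all inputs, and the constant zero by their AND. The output can change only on the empty set, which is now rejected, and on $[M]$, which is now accepted. Both properties are preserved. $\square$

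A key may contain internal gates as well as inputs, so a single circuit does not give Lemma 2. We place a copy of the circuit on every line of a grid. The lower bound adapts the polynomial argument that Balister et al. (2018) use for line percolation.

**Proof of Lemma 2:** A *line* of the grid $[M]^t$ is a set of $M$ points obtained by fixing all coordinates but one. For each line, take a copy of the circuit of Theorem 11, and identify its inputs, in order, with the points of the line. We may assume that the output is a gate and not an input. The elements are the grid points and the gates of all copies. Each copy contributes the following rules:

- $\{a,a'\}\to v$, for each AND gate $v$ with arguments $a$ and $a'$;
- $\{a\}\to v$ and $\{a'\}\to v$, for each OR gate $v$ with arguments $a$ and $a'$;
- $\{o\}\to v$, for the output gate $o$ and each point $v$ of the line.

There are $tM^{t-1}\le M^t$ lines. The size is therefore at most $M^{t+c}$ for an absolute integer constant $c$, which we take to be at least $\max(2,c_1+1)$. The construction takes time $M^{O(t)}$.

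Suppose that $\varphi$ is satisfiable, and let $A\subseteq[M]$ be the accepted set from Theorem 11. If a closed set contains $[M]^{i-1}\times A^{t-i+1}$, then the circuits on lines in direction $i$ force it to contain $[M]^i\times A^{t-i}$. The closure of $A^t$ thus contains every point, and consequently every gate. Hence $A^t$ is a key, of size at most $\nu^{(c_1+1)t}\le M^c$.

Suppose that $\varphi$ is unsatisfiable. Put $r=M/2$, and let $X$ be a set of fewer than $r^t/M$ elements. For each member of $X$, choose a line whose circuit contains it. The chosen lines cover fewer than $r^t$ points.

The real polynomials in $t$ variables of degree less than $r$ in each variable form a space of dimension $r^t$. Some nonzero polynomial in this space therefore vanishes on all the chosen lines. Let $Y$ be its set of zeros in the grid. Because $r\le M$, the set $Y$ is not the whole grid. On each line, the polynomial restricts to a univariate polynomial of degree less than $r$. Every line therefore either lies in $Y$ or meets $Y$ in fewer than $r$ points.

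Give the points of $Y$ the value one and all other points the value zero, and evaluate every circuit. Let $Z$ be the set of elements with value one. This set is closed under the gate rules. If the output on some line is one, then by Theorem 11 the line meets $Y$ in more than $r$ points, and so lies in $Y$. Thus $Z$ is also closed under the output rules.

On each chosen line, all points and gates have value one, so $X\subseteq Z$. But $Z$ omits a grid point, so $X$ is not a key. Every key therefore has at least

$$\frac{r^t}{M}=\frac{M^{t-1}}{2^t}\ge M^{t-2}$$

elements. $\square$

## 3 References

[Alon et al., 1992] Alon, N., Goldreich, O., Håstad, J., and Peralta, R. (1992). Simple constructions of almost k-wise independent random variables. *Random Structures and Algorithms*, 3:289–304.

[Balister et al., 2018] Balister, P., Bollobás, B., Lee, J., and Narayanan, B. (2018). Line percolation. *Random Structures and Algorithms*, 52. arXiv:1403.6851.

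[Bhattacharyya et al., 2025] Bhattacharyya, A., Choo, D., Gayen, S., and Myrisiotis, D. (2025). Learnability of parameter-bounded Bayes nets. In *Proceedings of AAAI*. arXiv:2407.00927.

[Buntine, 1991] Buntine, W. (1991). Theory refinement on Bayesian networks. In *Proceedings of UAI*, pages 52–60.

[Charikar et al., 2016] Charikar, M., Naamad, Y., and Wirth, A. (2016). On approximating target set selection. In *Proceedings of APPROX/RANDOM*.

[Chickering, 1996] Chickering, D. M. (1996). Learning Bayesian networks is NP-complete. In *Learning from Data: Artificial Intelligence and Statistics V*, pages 121–130. Springer.

[Chickering et al., 2004] Chickering, D. M., Heckerman, D., and Meek, C. (2004). Large-sample learning of Bayesian networks is NP-hard. *Journal of Machine Learning Research*, 5:1287–1330.

[Cooper and Herskovits, 1992] Cooper, G. and Herskovits, E. (1992). A Bayesian method for the induction of probabilistic networks from data. *Machine Learning*, 9:309–347.

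[Dasgupta, 1999] Dasgupta, S. (1999). Learning polytrees. In *Proceedings of UAI*, pages 134–141.

[Dinur and Safra, 2004] Dinur, I. and Safra, S. (2004). On the hardness of approximating label-cover. *Information Processing Letters*, 89:247–254.

[Guruswami et al., 2009] Guruswami, V., Umans, C., and Vadhan, S. (2009). Unbalanced expanders and randomness extractors from Parvaresh–Vardy codes. *Journal of the ACM*, 56(4).

[Harviainen et al., 2026] Harviainen, J., Sommer, F., and Sorge, M. (2026). Exact and approximate algorithms for polytree learning. arXiv:2605.03622.

[Heckerman et al., 1995] Heckerman, D., Geiger, D., and Chickering, D. M. (1995). Learning Bayesian networks: The combination of knowledge and statistical data. *Machine Learning*, 20:197–243.

[Höffgen, 1993] Höffgen, K. (1993). Learning and robust learning of product distributions. In *Proceedings of COLT*, pages 77–83.

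[Impagliazzo and Paturi, 2001] Impagliazzo, R. and Paturi, R. (2001). On the complexity of k-SAT. *Journal of Computer and System Sciences*, 62:367–375.

[Karp and Rabin, 1987] Karp, R. and Rabin, M. (1987). Efficient randomized pattern-matching algorithms. *IBM Journal of Research and Development*, 31:249–260.

[Koivisto, 2006] Koivisto, M. (2006). Parent assignment is hard for the MDL, AIC, and NML costs. In *Proceedings of COLT*, pages 289–303.

[Lucchesi and Osborn, 1978] Lucchesi, C. and Osborn, S. (1978). Candidate keys for relations. *Journal of Computer and System Sciences*, 17:270–279.

[Marx, 2013] Marx, D. (2013). Completely inapproximable monotone and antimonotone parameterized problems. *Journal of Computer and System Sciences*, 79:144–151.

[Nisan and Wigderson, 1994] Nisan, N. and Wigderson, A. (1994). Hardness vs randomness. *Journal of Computer and System Sciences*, 49:149–167.

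[Umans, 1999] Umans, C. (1999). Hardness of approximating $\Sigma_2^p$ minimization problems. In *Proceedings of FOCS*, pages 465–474.

[Ziegler, 2008] Ziegler, V. (2008). Approximation algorithms for restricted Bayesian network structures. *Information Processing Letters*, 108:60–63.
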